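# On the Cost of Erasure Bursts Over Noisy Nanopore Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noisy nanopore channel reads a $q$-ary string through a sliding window of length $\tau$, duplicates the resulting $\tau$-mers, and corrupts the samples. For erasure noise, Rameshwar and Weinberger (2025) proposed to forbid the self-loops of the de Bruijn graph, at a rate loss of order $q^{-\tau}$, and then to fill in every burst of at most $\tau-1$ erasures. We determine what such a guarantee costs, for fixed $q$ and large $\tau$, whenever a $\tau$-mer can be read once or twice. The best rate of a code that corrects any number of these bursts is $1-(\log_q\ln\tau+O(1))/\tau$. For bursts of length at most $b=\tau-1-r$, with $r\ge0$, the loss has order $\tau^{-1}\ln(1+\ln(1+\tau q^{-r}))$. We find its leading constant when $\tau q^{-r}\to\infty$, and when $\tau q^{-r}\to0$ with $b\to\infty$. We then turn to independent erasures, with $q\ge4$ and geometric dwell times of mean at least $2$, and show that the Shannon capacity lies below the no-self-loop rate by at least a constant times $q^{-\tau}$. For erasure probabilities below $1/q$, this disproves the error term in the lower bound of Rameshwar and Weinberger, though not their conclusion that the capacity tends to $1$.

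## I. Introduction

A nanopore sequencer measures a current that depends on the $\tau$ bases inside the pore, and it takes a varying number of samples before the strand advances. Channel models for this device were developed in [2], [3], and their information rates were studied further in [1], [4]. In the *noisy nanopore channel* (NNC) of [3], each $\tau$-mer of the input is repeated a random number of times, and each copy passes through a memoryless channel.

Rameshwar and Weinberger [1] observed that a long window protects against erasures, since two $\tau$-mers at distance at most $\tau$ cover all the bases between them. They use inputs in which no two consecutive $\tau$-mers are equal. Over an alphabet of size $q$, these *no-self-loop* inputs have rate $C^{\rm nl}_\tau=1-\Theta(q^{-\tau})$. The proof of [1, Lemma V.3] asserts that such an input can be recovered whenever every burst of erasures has length at most $\tau-1$. This leads to the bound [1, Thm. V.1]
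$$C^{(\tau)}\ \ge\ C^{\rm nl}_\tau-O(\tau\epsilon^\tau)\tag{1}$$
on the capacity with erasure probability $\epsilon$.

Duplications, however, hide the distance between the two $\tau$-mers that surround a burst, and several distances may be consistent with them. The asserted recovery therefore fails (Example III.1). This leaves the question of whether a better input constraint restores it at a similar price. Each impairment is cheap on its own: without duplications, bursts of length $\tau-1$ cost no rate, and without erasures, duplications cost $O(q^{-\tau})$.

In this paper, we show that together they cost exponentially more, for every code, and we determine how much. Assume that a $\tau$-mer can be read once or twice, and possibly more often. Let $C_0(\tau,b)$ be the best rate of a code that corrects any number of bursts of at most $b\le\tau-1$ erasures. Put $r=\tau-1-b$ and $\lambda=\tau q^{-r}$. For fixed $q$, we prove that
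$$(1-C_0(\tau,b))\ln q=\begin{cases}\dfrac{\ln\ln\lambda+O(1)}{\tau},&\text{if }\lambda\to\infty,\\[2mm](\kappa_q+o(1))\,q^{-r},&\text{if }\lambda\to0\text{ and }b\to\infty,\end{cases}$$
where $\kappa_q$ is an explicit series with $\kappa_4\approx0.1998$. We also obtain the order of the loss for every $b\le\tau-1$. The same methods apply to random erasures. They show that (1) is false for $q\ge4$, geometric dwell times of mean at least $2$, and $0<\epsilon<1/q$.

The closest earlier codes are the locally-constrained de Bruijn codes of Chee et al. [5], which correct synchronization errors in sliding-window reads by forbidding short substrings to recur nearby. For our problem, this approach asks that any $b+2$ consecutive substrings of length $r+1$ be distinct, which is impossible once $b+2>q^{r+1}$. Xie and Chen [6] study a fixed number of $\tau$-mer edits, for which the redundancy is logarithmic in the block length, and they identify periodic substrings as the source of ambiguity. Zero-error capacities for duplications without erasures were found by Kovačević [7]; see also [8]. Reconstruction from unordered, partly overlapping substrings is treated in [9].

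Our proofs also draw on other settings. A doubly logarithmic redundancy arises from long periodic substrings when a single edit is corrected from several reads [10], [11]. We use markers in the manner of Sellers [12], a weighted form of Levenshtein's packing argument [13], and a duality bound of the kind applied to sticky channels in [14].

## II. Notation and Preliminaries

### A. Notation

Let $\mathcal X=\{0,\dots,q-1\}$, with $q\ge2$ fixed, and let $[n]=\{1,\dots,n\}$. Implied constants depend only on $q$ and on parameters declared to be fixed. The length of a word $x$ is $|x|$, and $0^e$ is the word of $e$ zeros. A word has *period* $p$ if any two of its letters at distance $p$ agree. It is *primitive* if it is not a power of a shorter word. The *mass* of a set of words $\mathcal F$ is
$$\mu(\mathcal F)=\sum_{f\in\mathcal F}q^{-|f|}.$$
Divergences and mutual informations are in nats, and rates are in $q$-ary symbols per base.

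We use two standard results.

- **Local lemma** [15, Lemma 5.1.1]. Let $0<y<1$. Suppose that each of $J$ events has probability at most $y(1-y)^t$ and is mutually independent of all but at most $t$ of the others. Then none of them occurs with probability at least $(1-y)^J$.
- **Fine–Wilf theorem** [16]. A word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$.

### B. Channel Model

An input $x\in\mathcal X^n$ has the $\tau$-mers $s_i(x)=(x_i,\dots,x_{i+\tau-1})$, for $i\in[m]$, where $m=n-\tau+1$. The channel repeats $s_i(x)$ a number $K_i\in\Lambda$ of times, and then replaces some of the samples by the erasure symbol "?". Here $\Lambda$ is a set of positive integers, and **we assume throughout that $\{1,2\}\subseteq\Lambda$**. This covers the elementary and binomial duplication channels of [1] and the geometric channel of [4].

In the *burst model*, the $K_i\in\Lambda$ and the erased positions are arbitrary, except that no more than $b$ consecutive samples are erased. We take $0\le b\le\tau-1$ and write
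$$r=\tau-1-b,\qquad\lambda=\tau q^{-r}.$$
Thus successive unerased $\tau$-mers overlap in at least $r$ bases.

In the *random model*, which is that of [1, Sec. V], the $K_i$ are i.i.d. and each sample is erased independently with probability $\epsilon$.

### C. Channel Capacity

In the burst model, two words are *confusable* if they can produce the same output. A *code* is a set $\mathcal C\subseteq\mathcal X^n$ in which no two distinct words are confusable. The zero-error capacity and its gap in nats are
$$C_0(\tau,b)=\limsup_{n\to\infty}\frac1n\log_q\max_{\mathcal C}|\mathcal C|,\qquad\Delta(\tau,b)=(1-C_0(\tau,b))\ln q.$$
The gap is nondecreasing in $b$. Our estimates are uniform in $\Lambda$, since the converses use only $K_i\in\{1,2\}$ and the codes tolerate all $K_i\ge1$.

In the random model, we put
$$C^{(\tau)}=\limsup_{n\to\infty}\frac{1}{n\ln q}\max_{P_X}I(X;Y),$$
where $X\in\mathcal X^n$ is the input and $Y$ is the output. The capacity in [1] is restricted to Markov inputs, so upper bounds on $C^{(\tau)}$ apply to it as well. Finally, $C^{\rm nl}_\tau$ is the rate of the words with no $\tau+1$ consecutive equal letters.

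### D. Organization of the Paper

Section III gives a sufficient and a necessary condition for confusability. Sections IV and V treat the burst model for large and small $\lambda$, respectively. Section VI treats the random model. A counting lemma used in the last two of these sections is proved in the Appendix.

## III. Confusable Inputs

We begin with an example of the ambiguity.

**Example III.1.** Let $\tau=4$ and $b=3$. The output $(\mathsf{GTCA},?,?,?,\mathsf{AGTC})$ arises from $\mathsf{GTCAAGTC}$ with no duplication, and from $\mathsf{GTCAGTC}$ with one duplication. Neither word has a self-loop. Concatenating the two words in the two possible orders gives confusable no-self-loop inputs of the same length.

To generalize the example, call two words *linked* if they can be written, in some order, as $\alpha z\beta$ and $\alpha z'\beta$, where $z$ is both a prefix and a suffix of $z'$, and
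$$|z|=r+\ell,\qquad|z'|=r+\ell',\qquad1\le\ell<\ell'\le\min\{2\ell,\,b+2\}.$$

**Lemma III.1.** *Let $x=v_0f_1v_1\cdots f_kv_k$ and $x'=v_0f'_1v_1\cdots f'_kv_k$, with all $|v_j|\ge\tau$. If $f_j$ and $f'_j$ are equal or linked for every $j$, then $x$ and $x'$ are confusable.*

*Proof.* By absorbing common parts into the $v_j$, we may assume that $\{f_j,f_j'\}=\{z_j,z_j'\}$ for every $j$, with $z_j,z_j'$ as in the definition. Fix $j$, and put $g=\tau-|z_j|=b+1-\ell\ge0$ and $d=\ell'-\ell$. The conditions on $\ell'$ say that
$$g+d\le b+1\qquad\text{and}\qquad d\le g+1.$$

Let $u$ be the last $\tau$-mer of $v_{j-1}z_j$, and let $u'$ be the first $\tau$-mer of $z_jv_j$. Both occur in both inputs. The input containing $z'_j$ has $g+d+1$ $\tau$-mers from $u$ to $u'$ inclusive, and we read each of them once. The other input has $g+1$, and we read $d$ of them twice and the rest once. In both cases we erase all but the first and last of these samples. This produces $u$, then $g+d-1\le b$ erasures, and then $u'$.

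These ranges are disjoint for different $j$, because $|z_jv_jz_{j+1}|>\tau$. The remaining $\tau$-mers come from the common substrings $v_0z_1$, $z_jv_jz_{j+1}$ and $z_kv_k$. Reading them once, without erasures, gives a common output. ∎

For the other direction, define a *$d$-repeat* to be a word of length $r+2d$ with period $d$. The next lemma adapts the periodicity observation of [6, Lemmas 3 and 5].

**Lemma III.2.** *Let $x\ne x'$ be confusable words of length $n$ with the same first $\tau$-mer and the same last $\tau$-mer. After possibly exchanging them, there are $i$ and $0\le g<g'\le b+1$ such that*
$$s_i(x)=s_i(x'),\qquad s_{i+g}(x)=s_{i+g'}(x').\tag{2}$$
*With $d=g'-g$, the word $x$ contains $\alpha z\beta$ and $x'$ contains $\alpha z'\beta$, where $|\alpha z|=|z\beta|=\tau$, $|z|\ge r+d$, $|z'|=|z|+d$, and $z$ is a prefix and a suffix of $z'$. In particular, $x'$ contains a $d$-repeat.*

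*Proof.* Fix a common output. Let $i_1\le\dots\le i_t$ and $i'_1\le\dots\le i'_t$ be the indices of the $\tau$-mers of $x$ and $x'$ that produce its unerased samples, and put $i_0=i_0'=1$. Both sequences have increments at most $b+1\le\tau$, and $i_t\ge m-b$. If they were identical, these $\tau$-mers together with the last one would cover all positions, giving $x=x'$. The first step at which they differ gives (2).

Let $z$ be the overlap of $s_i(x)=\alpha z$ and $s_{i+g}(x)=z\beta$. Then $|z|=\tau-g\ge r+d$. In $x'$, the word $z$ occurs at positions $i+g$ and $i+g+d$. These two occurrences span the required $z'$, which has period $d$. ∎

Any set of words has a subset with common first and last $\tau$-mers that is smaller by a factor of at most $q^{2\tau}$. This does not affect the rate, so to construct codes it suffices to rule out the conclusion of Lemma III.2.

*Remark.* For $b\ge1$, both lemmas also hold for the channel that has no duplications and deletes $\tau$-mers, at most $b$ in a row. In Lemma III.1, delete the $\tau$-mers strictly between $u$ and $u'$; if $g=0$, delete one of the two equal $\tau$-mers of $z'_j$. The proof of Lemma III.2 is unchanged. Sections IV and V therefore apply to that channel too.

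## IV. Zero-Error Capacity for Long Bursts

In this section, $\lambda$ is large, so $b$ is within $\log_q\tau$ of $\tau$. The following is our main result.

**Theorem IV.1.** *There are constants $c$ and $\lambda_0$, depending only on $q$, such that whenever $\lambda\ge\lambda_0$,*
$$\big|\,\tau\,\Delta(\tau,b)-\ln\ln\lambda\,\big|\le c.$$

Taking $r=0$ settles the case considered in [1].

**Corollary IV.1.** *As $\tau\to\infty$,*
$$C_0(\tau,\tau-1)=1-\frac{\log_q\ln\tau+O(1)}{\tau}.$$

*Remark.* A typical window contains runs of length up to about $r+\log_q\lambda$. A burst placed on such a run leaves $\Theta(\ln\lambda)$ candidates for its length. The theorem says that a code must pay for resolving this choice once every $\tau$ bases, and that it need not pay for the position of the run.

In both halves of the proof we take $\lambda$ sufficiently large. Since $\tau\ge\lambda$, the window is then long as well.

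### A. A Code with Short Markers

We exclude large shifts by a constraint and detect small shifts with a marker. The marker need only be unique in a short neighbourhood, so it can be much shorter than $\log_q\tau$.

**Proposition IV.1.** *For large $\lambda$, we have $\tau\Delta(\tau,b)\le\ln\ln\lambda+O(1)$.*

*Proof.* Put
$$L=\lceil\log_q(60\lambda)\rceil,\qquad h=\lceil\log_q(60L)\rceil,\qquad N=\tau-h+1.$$
Then $h+L\le N$ and $2\tau\le3N$. Given a marker $w\in\mathcal X^h$, consider the words of length $n=JN$ with the following properties:

1. $w$ occurs at every position congruent to $1$ modulo $N$;
2. $w$ occurs at no position congruent to $1+d$ modulo $N$, for $d\in[L]$;
3. there is no $d$-repeat with $L<d\le b+1$.

Suppose that two such words satisfy the conclusion of Lemma III.2. Property 3 gives $d\le L$. One of the first $N$ positions of $s_{i+g}(x)$ is a position $t\equiv1\pmod N$ of $x$, and the marker at $t$ lies entirely inside this $\tau$-mer. By (2), $w$ occurs in $x'$ at position $t+d$, contradicting property 2.

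It remains to count these words for a good choice of $w$. Draw $w$ uniformly at random. Form an infinite sequence of blocks of length $N$, each consisting of this same $w$ followed by fresh uniform letters. Any $N$ consecutive letters of the sequence are uniformly distributed, since they use each letter of $w$ once. Let $\mathcal E_j$ be the event that a violation of property 2 or 3 starts in block $j$.

A violation of property 2 starts in a given block with probability at most $Lq^{-h}\le1/60$. If $r+2d\le N$, a $d$-repeat starts at a given position with probability $q^{-(r+d)}$. If $r+2d>N$, condition on $w$. The last $r+d$ letters of a $d$-repeat are determined by earlier ones, and at most $2h$ of them are marker letters because $r+d\le\tau\le2N$. As $r+d>N/2$, the probability is at most $q^{2h-N/2}$. Hence
$$\Pr[\mathcal E_j]\le\frac1{60}+\tau\sum_{d>L}q^{-(r+d)}+\tau^2q^{2h-N/2}\le\frac1{20}.$$
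Here the middle term is at most $\lambda q^{-L}\le1/60$, and the last term tends to $0$.

Fix a marker for which the conditional probability of $\mathcal E_j$, which does not depend on $j$, is at most $1/20$. The blocks are now independent. The event $\mathcal E_j$ involves only blocks $j,\dots,j+3$, because $r+2d\le2\tau\le3N$. Since $\frac1{20}<\frac17(\frac67)^6$, the local lemma shows that at least $(6/7)^Jq^{(N-h)J}$ words have properties 1–3. Therefore
$$\Delta(\tau,b)\le\frac{h\ln q+\ln(7/6)}{\tau-h+1}.$$
The claim follows from $h\ln q=\ln\ln\lambda+O(1)$ and $h^2=O(\tau)$. ∎

*Remark.* This code is decoded from left to right, in time polynomial in $\tau$ per sample. Each unerased $\tau$-mer is placed at the smallest shift that agrees with the previous one and with property 1. By the argument above, no shift smaller than the true one passes both tests.

### B. The Converse

We cut one run of zeros out of nearly every window. Distinct codewords must leave distinct remainders, and a typical codeword leaves many. The runs have different lengths, so the remainders are counted with weights.

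**Proposition IV.2.** *For large $\lambda$, we have $\tau\Delta(\tau,b)\ge\ln\ln\lambda-O(1)$.*

*Proof.* This time, put
$$L=\lfloor\tfrac14\log_q\lambda\rfloor,\qquad M=\lceil\tau/\ln\lambda\rceil,\qquad N=\tau+M+r+2L.$$
Since $r+2L\le\log_q\tau$ and $\lambda\le\tau$, we have $L\le M$, $2L\le b+2$, and
$$N=\tau\,\big(1+O(1/\ln\lambda)\big).\tag{3}$$
Let $\mathcal C\subseteq\mathcal X^n$ be a code. Divide the first $JN$ positions into $J=\lfloor(n-\tau)/N\rfloor$ blocks of length $N$.

A *cut* in a block is a pair $(a,\ell)$, with $a\in[M]$ and $L<\ell\le2L$, such that $0^{r+\ell}1$ occurs at position $\tau+a$ of the block. Its weight is $q^{r+\ell}$. Let $F_j(x)$ be the total weight of the cuts in block $j$ of $x$, and call the block *rich* if $F_j(x)\ge LM/(2q)$. For $\mathcal I\subseteq[J]$, let $\mathcal C_{\mathcal I}$ consist of the codewords whose set of rich blocks is $\mathcal I$. With $k=|\mathcal I|$, we bound $|\mathcal C_{\mathcal I}|$ in two ways.

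*First bound.* For a uniform word, the $F_j$ are independent with mean $LM/q$. Two occurrences of $0^{r+\ell}1$ cannot overlap, so the number of cuts with a given $\ell$ has variance at most its mean $Mq^{-(r+\ell+1)}$. The triangle inequality for standard deviations gives $\operatorname{Var}F_j\le L^2Mq^{r+2L-1}$. By Chebyshev's inequality, a block fails to be rich with probability at most
$$\frac{4q^{r+2L+1}}{M}\le\frac{4q\ln\lambda}{\sqrt\lambda}\le\lambda^{-1/3}.$$
Consequently,
$$|\mathcal C_{\mathcal I}|\le q^n\lambda^{-(J-k)/3}.\tag{4}$$

*Second bound.* Take $x\in\mathcal C_{\mathcal I}$ and one cut in each rich block. This writes
$$x=v_0\,0^{r+\ell_1}\,v_1\cdots0^{r+\ell_k}\,v_k,$$
where all $|v_j|\ge\tau$, and $v_1,\dots,v_k$ begin with the letter $1$. Call $(v_0,\dots,v_k)$ the *remainder*, and give it weight $q^{-\sum_j|v_j|}$. This equals $q^{-n}$ times the product of the weights of the cuts.

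Any two distinct words $0^{r+\ell}$ with $L<\ell\le2L$ are linked. By Lemma III.1, the remainder therefore determines the codeword. It then also determines the cuts, because each removed string of zeros is followed by a $1$. So all the remainders obtained from $\mathcal C_{\mathcal I}$ are distinct, and their total weight is
$$q^{-n}\sum_{x\in\mathcal C_{\mathcal I}}\prod_{j\in\mathcal I}F_j(x)\ \ge\ q^{-n}|\mathcal C_{\mathcal I}|\Big(\frac{LM}{2q}\Big)^k.$$

On the other hand, the remainders with prescribed lengths $|v_0|,\dots,|v_k|$ have total weight at most $1$. Given $\mathcal I$, each of $|v_0|,\dots,|v_{k-1}|$ takes at most $2M+L\le3M$ values, and $|v_k|$ takes at most $n$ values. The total weight is thus at most $n(3M)^k$, and
$$|\mathcal C_{\mathcal I}|\le n\,q^n(6q/L)^k.\tag{5}$$

*Combining the bounds.* Put $A=\frac13\ln\lambda$ and $B=\ln\frac{L}{6q}=\ln\ln\lambda+O(1)$. Both are positive, and for every $k$,
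$$\max\{A(J-k),\,Bk\}\ge\frac{AB}{A+B}\,J\ge\Big(B-\frac{B^2}{A}\Big)J.$$
Summing the smaller of (4) and (5) over the $2^J$ sets $\mathcal I$, and letting $n\to\infty$, gives
$$\Delta(\tau,b)\ge\frac{B-B^2/A-\ln2}{N}.$$
Since $B^2/A=O(1)$, the claim follows from (3). ∎

*Proof of Theorem IV.1.* Combine Propositions IV.1 and IV.2. ∎

## V. Zero-Error Capacity for Shorter Bursts

When $\lambda$ is small, most windows contain no repeat, and the best strategy is to restrict the lengths of periodic substrings. Let $\psi(p)$ be the number of primitive words in $\mathcal X^p$. Let
$$\mathcal B=\{2,4,5,6,8,\dots\}$$
be the set of positive integers that are not of the form $2^i-1$, and define
$$\kappa_q=\Big(1-\frac1q\Big)\sum_{p\ge1}\psi(p)\,(1-q^{-p})\sum_{j\in\mathcal B}q^{-jp}.$$
The series converges because its $p$th term is at most $q^{-p}$.

**Theorem V.1.** *For all sufficiently small $\lambda$, we have $\Delta(\tau,b)=\Theta(q^{-r})$, uniformly in $b$. If $\lambda\to0$ and $b\to\infty$, then*
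$$\Delta(\tau,b)=(\kappa_q+o(1))\,q^{-r}.$$

Together with Theorem IV.1, this gives the order of the loss for all bursts shorter than the window.

**Corollary V.1.** *For all sufficiently large $\tau$, uniformly in $0\le b\le\tau-1$,*
$$1-C_0(\tau,b)=\Theta\Big(\frac{\ln(1+\ln(1+\lambda))}{\tau}\Big).$$

*Proof.* The two theorems cover all $\lambda$ outside a fixed interval $[\lambda_1,\lambda_2]$ with $\lambda_1>0$. As $b$ increases, $\lambda$ grows by factors of $q$ from $\tau q^{1-\tau}$ to $\tau$. For large $\tau$, it therefore takes a value in $[\lambda_1/q,\lambda_1)$ and a value in $(\lambda_2,q\lambda_2]$. At both values $\Delta=\Theta(1/\tau)$, and monotonicity in $b$ covers the interval between them. ∎

*Remark.* In particular, a loss of $O(q^{-\tau})$, which is the order of the no-self-loop loss, allows only bursts of bounded length to be corrected, however long the window is.

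### A. Patterns and Signatures

For $1\le p\le\ell$, a *$(p,\ell)$-pattern* is a word $aza'$, with letters $a$ and $a'$, such that:

- the *core* $z$ has length $r+\ell$ and period $p$;
- the first $p$ letters of $z$ form a primitive word;
- neither $az$ nor $za'$ has period $p$.

Its *index* is $\lfloor\ell/p\rfloor$. There are $\psi(p)(q-1)^2$ such patterns, and their mass is
$$\psi(p)(1-1/q)^2q^{-(r+\ell)}.\tag{6}$$
The sum of (6) over all $(p,\ell)$ with index in $\mathcal B$ is $\kappa_qq^{-r}$. Our code permits only the indices $1,3,7,15,\dots$. Geometrically spaced run lengths of this kind are familiar from zero-error codes for duplications [7], [8].

We note a consequence of the Fine–Wilf theorem. Suppose that two patterns with periods $p,p'$ occur in a word, and that their cores share at least $p+p'$ positions. The shared part has period $\gcd(p,p')$, so primitivity forces $p=p'$. The union of the cores then has period $p$. Neither core can be extended, so the two occurrences coincide. Hence, for patterns with $\ell\le R$ and for $r\ge2R$:

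> **(P)** A pattern determines its pair $(p,\ell)$, and two distinct occurrences of patterns share at most $2R+2$ positions.

Now let $\mathcal F$ be a set of such patterns, partitioned into classes $\Gamma$ with weights $\omega(\Gamma)>0$. We parse a word $x$ of length $n\ge\tau$ as follows. Reserve its last $\tau$ letters. In the rest, skip $\tau$ letters and select the leftmost occurrence of a word of $\mathcal F$ after them. Repeat from the end of that occurrence for as long as possible. This gives
$$x=v_0f_1v_1\cdots f_kv_k,\qquad f_j\in\mathcal F,\quad|v_j|\ge\tau.$$
If $\Gamma_j$ is the class of $f_j$, the *signature* of $x$ and its weight are
$$\sigma(x)=(v_0,\Gamma_1,v_1,\dots,\Gamma_k,v_k),\qquad\omega(\sigma)=q^{-\sum_j|v_j|}\prod_j\omega(\Gamma_j).$$
Let $Z_n$ be the total weight of the distinct signatures of words of length $n$. The following lemma is proved in the Appendix.

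**Lemma V.1.** *Fix $R$ and $0<\gamma'<\gamma$, and let $\lambda$ be sufficiently small in terms of $q,R,\gamma,\gamma'$. Suppose that the patterns in $\mathcal F$ have $\ell\le R$, and that*
$$\mu(\mathcal F)-\sum_\Gamma\omega(\Gamma)\ge\gamma q^{-r}.$$
*Then $Z_n\le c_1\exp(-\gamma'q^{-r}n)$, where $c_1$ does not depend on $n$.*

### B. Proof of Theorem V.1

*Converse.* Fix $R$ with $2\le R\le b+2$, and let $\mathcal F$ consist of all patterns with $\ell\le R$. Put two patterns in the same class if:

- they have the same $p$, the same outer letters, and the same first $p$ core letters;
- they have the same value of $\ell$ modulo $p$;
- their indices lie in the same interval $[2^i-1,\,2^{i+1}-2]$.

Consider two members of a class, with $\ell<\ell'$. The shorter core is a prefix and a suffix of the longer one. Their indices satisfy $j'\le2j$, so $\ell'\le2\ell$. Hence the two patterns are linked. By Lemma III.1, distinct codewords have distinct signatures.

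Let $\omega(\Gamma)=q^{-|f|}$, where $f$ is the shortest member of $\Gamma$. This is its only member with index outside $\mathcal B$. Therefore
$$\mu(\mathcal F)-\sum_\Gamma\omega(\Gamma)=\kappa_q(R)\,q^{-r},$$
where $\kappa_q(R)q^{-r}$ is the sum of (6) over $\ell\le R$ with index in $\mathcal B$. Every word of length $n$ has a signature of weight at least $q^{-n}$, so every code satisfies $|\mathcal C|\le q^nZ_n$. Lemma V.1 gives, as $\lambda\to0$,
$$\Delta(\tau,b)\ge(\kappa_q(R)-o(1))\,q^{-r}.\tag{7}$$
The choice $R=2$ is always available, and $\kappa_q(2)>0$. If $b\to\infty$, every fixed $R$ is eventually available, and $\kappa_q(R)\to\kappa_q$ as $R\to\infty$.

*Achievability.* Forbid the following substrings:

1. all patterns of length at most $2\tau$ with index in $\mathcal B$;
2. all words of length $\tau+d$ with period $d$, for $d\in[b+1]$.

Suppose that two words avoiding them contain $\alpha z\beta$ and $\alpha z'\beta$ as in Lemma III.2. The first $d$ letters of $z'$ are a power of a primitive word, whose length $p$ divides $d$. Both $z$ and $z'$ have period $p$, and $|z|\ge p$.

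If $\alpha z$ had period $p$, so would $\alpha z'$. That word has length $\tau+d$ and would be forbidden by item 2. The same reasoning applies to $z\beta$. So the maximal extension of $z$ with period $p$ is $\alpha_0z\beta_0$, for a proper suffix $\alpha_0$ of $\alpha$ and a proper prefix $\beta_0$ of $\beta$. Since $z'$ begins and ends with $z$, its maximal extension is $\alpha_0z'\beta_0$.

With their neighbouring letters, these extensions form a $(p,\ell)$-pattern and a $(p,\ell+d)$-pattern. Both have length at most $|\alpha z'\beta|\le2\tau$, and $\ell\ge|z|-r\ge d$. Their indices $j$ and $j'=j+d/p$ thus satisfy $j<j'\le2j$. They cannot both be of the form $2^i-1$, which contradicts item 1.

To count the admissible words, note that the forbidden words have length at most $2\tau$ and mass at most
$$\bar\mu=\big(\kappa_q+(b+1)q^{-(b+1)}\big)q^{-r}.$$
In a uniform sequence, the event that one of them starts at a given position has probability at most $\bar\mu$. It is mutually independent of all but at most $4\tau$ of the other such events. Since $\tau\bar\mu=O(\lambda)$, the local lemma applies with $y=(1+\delta)\bar\mu$, for any fixed $\delta>0$ and small $\lambda$. At least $q^n(1-y)^n$ words are then admissible, so
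$$\Delta(\tau,b)\le(1+o(1))\,\bar\mu\tag{8}$$
as $\lambda\to0$. The term $(b+1)q^{-(b+1)}$ is bounded and vanishes as $b\to\infty$. Hence (7) and (8) prove both statements. ∎

## VI. An Upper Bound for Random Erasures

We now return to the random model, where the decoder may err with small probability. Lemma V.1 still applies, with class weights that account for what the output reveals about a pattern.

**Theorem VI.1.** *Let $q\ge4$ and $\epsilon\in(0,1)$, and let $K$ be geometric on $\{1,2,\dots\}$ with mean at least $2$. There is a constant $c_2>0$, depending on these parameters, such that for all sufficiently large $\tau$,*
$$C^{(\tau)}\le C^{\rm nl}_\tau-c_2\,q^{-\tau}.$$
*The same holds if $K$ is conditioned not to exceed a sufficiently large constant.*

*Remark.* If $\epsilon<1/q$, then $\tau\epsilon^\tau=o(q^{-\tau})$, so the theorem contradicts (1). The conditioned version meets the finite-support assumption of [1, Sec. V]. The theorem is consistent with the conclusion of [1] that $C^{(\tau)}\to1$.

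The proof shows that long runs of one letter already cost as much as the no-self-loop constraint, to first order, and that alternating substrings add a further loss. The first step rests on the following estimate, in which a random variable stands for its law.

**Lemma VI.1.** *Let $K,K_1,K_2,\dots$ be i.i.d. geometric with mean at least $2$. Then, for all $\ell\ge1$,*
$$D(K_1+\dots+K_\ell\,\|\,K)\le(\ell-1)\ln4.$$

*Proof.* Write $\Pr[K=t]=\theta(1-\theta)^{t-1}$, with $\theta\le1/2$. The sum has mean $\ell/\theta$, and at $t\ge\ell$ the likelihood ratio is
$$\binom{t-1}{\ell-1}\Big(\frac\theta{1-\theta}\Big)^{\ell-1}=\prod_{i=1}^{\ell-1}\frac{(t-i)\theta}{i(1-\theta)}.$$
Apply Jensen's inequality to the logarithm of each factor. Since $(\ell-i\theta)/(1-\theta)\le2\ell-i$, the divergence is at most
$$\sum_{i=1}^{\ell-1}\ln\frac{2\ell-i}{i}=\ln\binom{2\ell-1}{\ell-1}\le(\ell-1)\ln4.\qquad∎$$

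*Proof of Theorem VI.1.* We use the patterns of Section V with $r=\tau-1$. Then $\lambda\to0$ as $\tau\to\infty$, and the core of a $(p,\ell)$-pattern contains exactly $\ell$ $\tau$-mers. For a fixed $R\ge4$, to be chosen below, let $\mathcal F$ consist of the following classes:

- for each choice of core letter and outer letters, the $(1,\ell)$-patterns with $\ell\in[R]$;
- one class $\Gamma^*=\{f^*,f^{**}\}$, whose cores are the alternating words $0101\cdots$ of lengths $\tau+1$ and $\tau+3$, and whose outer letters are $2$.

Let $W_f$ be the law of the output produced by the $\tau$-mers in the core of $f$. For output laws $Q_\Gamma$, also chosen below, set
$$\omega(\Gamma)=\max_{f\in\Gamma}\ q^{-|f|}\exp D(W_f\|Q_\Gamma).$$

*Reduction to Lemma V.1.* Within a class, all cores have the same first $\tau-1$ letters and the same last $\tau-1$ letters. The signature therefore determines all $\tau$-mers that do not lie inside a selected core. Let $U$ consist of $\sigma(X)$ and the outputs of the selected cores. Then $Y$ can be simulated from $U$ with independent randomness, so $I(X;Y)\le I(X;U)$.

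Let $Q$ be the law that draws a signature $\sigma$ with probability $\omega(\sigma)/Z_n$, and then draws the core outputs independently from the $Q_{\Gamma_j}$. The standard bound $I(X;U)\le\max_xD(P_{U|X=x}\|Q)$ gives
$$I(X;Y)\le\max_x\Big[\ln\frac{Z_n}{\omega(\sigma(x))}+\sum_jD(W_{f_j}\|Q_{\Gamma_j})\Big]\le n\ln q+\ln Z_n.\tag{9}$$
It remains to estimate $\mu(\mathcal F)-\sum_\Gamma\omega(\Gamma)$.

*Classes of period 1.* Let $Q_\Gamma$ be $W_f$ for the member with $\ell=1$. The output of a core is obtained by erasing some of $K_1+\dots+K_\ell$ identical samples. By data processing and Lemma VI.1, the member with parameter $\ell$ has $D(W_f\|Q_\Gamma)\le(\ell-1)\ln q$. Hence $\omega(\Gamma)$ is the mass of the shortest member. By (6), these classes contribute
$$q(1-1/q)^2\sum_{\ell=2}^Rq^{-(\tau-1+\ell)}=(1-1/q)(1-q^{1-R})\,q^{-\tau}.\tag{10}$$

*The class of period 2.* Let $\pi_f=q^{-|f|}/\mu(\Gamma^*)$ and $Q_{\Gamma^*}=\sum_{f\in\Gamma^*}\pi_fW_f$. The output $y_0=(?,?,?,?)$ has probability $\epsilon^4\Pr[K_1+K_2=4]$ under $f^*$, and $\epsilon^4\Pr[K=1]^4$ under $f^{**}$. Both are positive, so
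$$\eta:=\min_{f\in\Gamma^*}W_f(y_0)\ln\frac{Q_{\Gamma^*}(y_0)}{\pi_fW_f(y_0)}>0,$$
and $\eta$ does not depend on $\tau$. Since $Q_{\Gamma^*}\ge\pi_fW_f$ everywhere, we have $D(W_f\|Q_{\Gamma^*})\le-\ln\pi_f-\eta$. Thus $\omega(\Gamma^*)\le e^{-\eta}\mu(\Gamma^*)$, and this class contributes at least
$$(1-e^{-\eta})\,q^{-\tau-3}.\tag{11}$$

Choose $R$ so large that the coefficients of $q^{-\tau}$ in (10) and (11) sum to more than $1-1/q$. Lemma V.1 and (9) then give a constant $\delta>0$ such that, for large $\tau$,
$$(1-C^{(\tau)})\ln q\ge(1-1/q+\delta)\,q^{-\tau}.\tag{12}$$

*Comparison with the no-self-loop rate.* Decomposing words into runs shows that $\zeta=q^{C^{\rm nl}_\tau}$ satisfies $(q-1)\sum_{i=1}^\tau\zeta^{-i}=1$. Hence $q-\zeta=(q-1)\zeta^{-\tau}$. As $\zeta\ge q-1\ge3$, the difference $q-\zeta$ is exponentially small, and so $\zeta^{-\tau}=(1+o(1))q^{-\tau}$. It follows that
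$$(1-C^{\rm nl}_\tau)\ln q=(1-1/q+o(1))\,q^{-\tau}.$$
Together with (12), this proves the first statement.

*Finite support.* Keep $R$, and keep the laws $Q_\Gamma$ of the period-1 classes from the unconditioned case. Only $\eta$ and the $R$ divergences in Lemma VI.1 change, the $K_i$ now being conditioned. These numbers do not depend on $\tau$, and by dominated convergence they tend to their previous values as the cutoff grows. For a large cutoff, the total coefficient of $q^{-\tau}$ therefore still exceeds $1-1/q$, and (12) holds with a smaller $\delta$. ∎

## VII. Conclusion and Future Work

We determined the rate lost in correcting erasure bursts shorter than the window, for long windows in which a $\tau$-mer can be read once or twice. For the longest such bursts, the loss is $\log_q\ln\tau+O(1)$ symbols per window. It decays geometrically, with an explicit constant, once the guaranteed overlap is well above $\log_q\tau$ and the bursts remain long. For random erasures, with $q\ge4$ and geometric dwell times of mean at least $2$, the no-self-loop rate is not achievable for large $\tau$.

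Our constants are not optimized, and the window lengths of present sequencers would need a separate numerical study. The marker code has a simple decoder, but we have not given an encoder whose complexity is polynomial in $\tau$. It also remains to find the exact behaviour of $\tau\Delta$ when $\lambda$ is of constant order, and to treat bursts of length $\tau$ or more, which can hide bases entirely.

## Appendix: Proof of Lemma V.1

All limits are as $\lambda\to0$. This forces $r\to\infty$, so property (P) applies. Write $\mu=\mu(\mathcal F)$, $\Omega=\sum_\Gamma\omega(\Gamma)$, and $\xi=\gamma'q^{-r}$. By (6) and the hypothesis, $\Omega\le\mu=\Theta(q^{-r})$. Every word of $\mathcal F$ has length at most $H=r+R+2$.

Put $N=\lceil\tau/\sqrt\lambda\rceil$, so that $H=o(N)$ and $N\mu=o(1)$. In a uniform word, (P) bounds the joint probability of distinct occurrences of $f$ and $f'$, at given positions, by $q^{2R+2-|f|-|f'|}$. By Bonferroni's inequality, a uniform word of length $N$ contains a word of $\mathcal F$ with probability at least
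$$(N-H)\mu-q^{2R+2}(N\mu)^2=:N\mu',\qquad\text{where }\mu'=(1-o(1))\mu.$$

Call a word *free* if it contains no word of $\mathcal F$ once its first $\tau$ and last $\tau$ letters are removed. Words shorter than $2\tau$ count as free. Every $v_j$ in a signature is free. Splitting into disjoint segments of length $N$ shows that a uniform word of length $t$ is free with probability at most $\exp(-\mu'(t-2\tau-N))$.

By the hypothesis,
$$\mu'-\xi\ge\Omega+(\gamma-\gamma'-o(1))q^{-r}>0.$$
Summing over the nonempty free words therefore gives
$$V:=\sum_v q^{-|v|}e^{\xi|v|}\le e^{\mu'(2\tau+N)}\sum_{t\ge1}e^{-(\mu'-\xi)t}\le\frac{1+o(1)}{\mu'-\xi}.$$
Since $\xi H=o(1)$ and $\Omega=O(q^{-r})$, it follows that $V\Omega e^{\xi H}<1$ for all sufficiently small $\lambda$.

Finally, if a word of length $n$ has a signature with $k$ classes, then $n\le\sum_j|v_j|+kH$. Hence
$$e^{\xi n}Z_n\le\sum_{k\ge0}V^{k+1}\big(\Omega e^{\xi H}\big)^k.$$
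The right side is finite and does not depend on $n$, which proves the lemma. ∎
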